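# Looped Softmax Transformers Learn Halfspaces In Context at the Optimal Rate with Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax attention layer can execute one step of normalized gradient descent (NGD) on an in-context classification problem. Zhang and Cao (2026) gave a training guarantee for such a layer, and an error bound $\tilde O(1/L+d/n)$ for its $L$-fold loop on $n$ examples in dimension $d$. We strengthen both results. First, training converges with no relation between $n$ and $d$, in a number of steps independent of both. Second, if one block of the value matrix is initialized at a small multiple of the identity, the error of the looped model decays exponentially in $L$. For centered log-concave features with well-conditioned covariance, the model reaches the minimax error $O(d/n)$, without logarithmic factors, at depth $\mathrm{polylog}(n)$. The change of initialization is essential: on Gaussian features, the plain NGD loop is still polynomially suboptimal at depth $n^{2-\varepsilon}$.

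## 1 Introduction

In-context learning is the ability of a trained transformer to solve a new task from examples in its prompt (Garg et al., 2022). A common explanation is that each layer carries out one step of an optimization method. Under this view, the depth a task requires is the iteration complexity of the method that the layer represents.

Zhang and Cao (2026) developed this view for noiseless linear classification. They observed that one softmax head computes an NGD step on the exponential loss, and they stated two guarantees.

The first concerns training against a gradient descent teacher with step size $\alpha$. If $n=\Omega(d^2)$ and the learning rate is $\eta=O(1/n)$, training converges to an NGD layer at rate $1-\Theta(\eta/d)$. This certifies convergence only after $\Omega(d^3)$ steps.

The second concerns the looped layer on log-concave features. With probability $1-\delta$, its directional error is claimed to be
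$$O\Big(\frac{\log n}{\alpha L}+\frac{d\log(n/\delta)}{n}\Big)\tag{1.1}$$
when $n\ge d$ and the covariance is well conditioned.

We keep their architecture, training loss and optimizer. Our contributions are as follows.

- **Training.** For every fixed feature variance, gradient descent converges once $n\wedge d$ exceeds a constant. Learning rates of order $n\wedge d$ are allowed, so accuracy $\epsilon$ takes $O(\alpha^{-2}\log(1/\epsilon))$ steps (Theorem 4.2).
- **Generalization.** The training loss does not depend on the lower-right block of the value matrix. Initializing this block at $\kappa I$ replaces (1.1) by
$$O\Big((1+\kappa)^{-L}+\frac{d+\log(1/\delta)}n\Big).$$
The second term is minimax optimal, and it is reached at polylogarithmic depth (Theorem 4.4 and Corollary 4.5).
- **A lower bound for NGD.** With $\kappa=0$, a constant step size and Gaussian features of fixed dimension, the error is $\Omega(n^{-1/2}L^{-1/4})$ up to depth $n^{2-\varepsilon}$ (Theorem 4.6). Thus the improvement cannot come from a better analysis of NGD. It also follows that (1.1) cannot hold with a constant independent of the context.

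**Notation.** We write $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ for minimum and maximum. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Positive constants $c,C$ may change from line to line, and depend only on the parameters named in the theorem being proved. We write $A\asymp B$ for $cB\le A\le CB$.

## 2 Related works

**In-context learning of transformers.** The closest work is Zhang and Cao (2026), from which we take the model, the training problem and the identity between attention and NGD. Bai et al. (2023) and Giannou et al. (2024) construct transformers with other attention mechanisms that approximate gradient descent and Newton's method for logistic regression. Yoon and Yun (2026) study linear attention on Gaussian mixtures. Le et al. (2026) obtain near-optimal rates for softmax attention on one-dimensional thresholds. These works do not give the optimal rate for $d$-dimensional halfspaces.

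**Optimization of transformers.** Boursier and Boyer (2025) and Goel et al. (2026) analyze softmax training through its linear behavior on long Gaussian prompts. Our training analysis retains the nonlinear term of order $d/n$, so prompts may be much shorter than the dimension.

**Implicit bias and learning of halfspaces.** Ji and Telgarsky (2021) prove an $O(1/L)$ margin rate for NGD. The idea of accelerating NGD by inflating the norm of the iterate is due to Wang, Min and Wu (2024). They use rescaling and projection steps, and obtain exponential margin convergence with constants that depend on the dataset. Our bound concerns the statistical error, and its constants do not depend on $n$, $d$ or the margin.

For standard Gaussian features, normalized binary iterative hard thresholding reaches error $\tilde O(d/n)$ in $O(\log\log(n/d))$ iterations (Matsumoto and Mazumdar, 2024). It uses fewer iterations than our model, but it is not a softmax layer and its guarantee loses logarithmic factors. The optimal rate $(d+\log(1/\delta))/n$ is classical. See Long (1995) for the lower bound, and Balcan and Long (2013) for an upper bound for consistent classifiers under log-concave laws.

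## 3 Problem setups

**In-context weight prediction.** Let $d\ge2$ and let $\theta^*\in\mathbb R^d$ be a unit vector. A context consists of i.i.d. features $x_1,\dots,x_n$ with labels $y_j=\operatorname{sign}\langle x_j,\theta^*\rangle$. Put $z_j=y_jx_j$. The error of a prediction $\theta$ is $\operatorname{err}(\theta)=\big\|\theta/\|\theta\|-\theta^*\big\|$. The in-context loss and its normalized negative gradient are
$$\mathcal L_{\rm ICL}(w)=\frac1n\sum_je^{-\langle z_j,w\rangle},\qquad m(w)=\frac{\sum_je^{-\langle z_j,w\rangle}z_j}{\sum_je^{-\langle z_j,w\rangle}}.$$

**Looped transformers with softmax attention.** For $V,W\in\mathbb R^{2d\times2d}$, define
$$Z_0=\begin{bmatrix}z_1&\cdots&z_n&0\\0&\cdots&0&\theta_0\end{bmatrix},\qquad Z_{l+1}=Z_l+VZ_l\operatorname{softmax}(Z_l^\top WZ_l+M).$$
The softmax acts on columns. The mask $M$ equals $-\infty$ in its last row and $0$ elsewhere. The prediction $\theta_L$ is the lower half of the last column of $Z_L$. We will be concerned with weights of the form
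$$V=\begin{bmatrix}0&0\\aI&\kappa I\end{bmatrix},\qquad W=\begin{bmatrix}0&-bI\\0&0\end{bmatrix}.\tag{3.1}$$
We call $\gamma=ab$ the *step size* and $\kappa$ the *gain*. At test time we always take $\theta_0=0$.

**Training.** During training, $x_j\sim N(0,\sigma^2I)$, and $\theta^*,\theta_0$ are independent and uniform on the sphere. The loss compares one layer with one gradient step:
$$\mathcal L_{\rm train}(V,W)=\mathbb E\big\|\theta_1-\big(\theta_0-\alpha\nabla\mathcal L_{\rm ICL}(\theta_0)\big)\big\|^2.$$
We run gradient descent on all entries of $(V,W)$ with learning rate $\eta$, starting from (3.1) with $a=b=0$. The case $\kappa=0$ is exactly the procedure of Zhang and Cao. Training and test contexts may have different lengths.

## 4 Main results

### 4.1 Overview

Proposition 4.1 identifies the algorithm computed by (3.1). Theorem 4.2 shows that training produces these weights, and Theorem 4.4 bounds the error of their loop. Corollary 4.5 combines the two. Theorem 4.6 shows what is lost without the gain. All proofs are in the appendices.

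### 4.2 Deep transformers can perform normalized gradient descent with a gain

**Proposition 4.1.** *For the weights (3.1) and $\theta_0=0$, the vectors $w_l=b\theta_l$ satisfy*
$$w_0=0,\qquad w_{l+1}=(1+\kappa)w_l+\gamma\,m(w_l).\tag{4.1}$$

The norm of $w_l$ acts as an inverse temperature. Attention falls mostly on examples within distance about $1/\|w_l\|$ of the decision boundary. Reaching error $d/n$ calls for a norm of order $n/d$. Under NGD the norm grows like $\sqrt l$, whereas the gain makes it grow geometrically.

### 4.3 Training of a single layer needs neither long contexts nor small learning rates

Write $\bar a=\alpha e^{\sigma^2/2}$.

**Theorem 4.2.** *Fix $\sigma,\alpha_0>0$. There are $N_0,c,C$, depending only on $\sigma$ and $\alpha_0$, with the following property. Suppose $N:=n\wedge d\ge N_0$, $0<\alpha\le\alpha_0$ and $0<\eta\le cN$. Then for every $\kappa$:*

1. ***Invariant set.** The iterates have the form (3.1), with $\kappa$ unchanged. The coefficients $(a_t,b_t)$ stay in a compact rectangle containing $[0,2\bar a]\times[0,2]$.*
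2. ***Unique minimizer.** The loss has a unique minimizer $(a^*,b^*)$ on this rectangle, and $|a^*/\bar a-1|+|b^*-1|\le C/N$.*
3. ***Linear convergence.** For all $t\ge0$,*
$$|a_t-a^*|/\bar a+|b_t-b^*|\le C\exp(-c\alpha^2\eta t/N).$$

For fixed $\alpha$, this reduces the certified number of steps from order $d^3\log(1/\epsilon)$ to order $\log(1/\epsilon)$. It also covers every $\sigma$, whereas the earlier proof uses $\sigma^2\le1/(2\pi)$.

The key observation is that, for every ratio $d/n$, the rescaled loss is within $O(1/N)$ of a sum of squares $\sum_{j\ge0}k_j(ab^j/\bar a-1)^2$, up to an additive constant. The ratio $d/n$ changes the weights $k_j$ but does not move the minimizer.

### 4.4 Looped transformers reach the optimal error at polylogarithmic depth

**Assumption 4.3.** The test features have a log-concave density, mean zero, and covariance $\Sigma$ with $\lambda^{-1}I\preceq\Sigma\preceq\lambda I$.

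For $\delta\in(0,1/2]$, put $D=d+\log(1/\delta)$ and $\Lambda=\log(n/\delta)$.

**Theorem 4.4.** *There are $c_1,c_2,c_3,C$, depending only on $\lambda$, with the following property. Let Assumption 4.3 hold, let $a,b>0$, and let $c_1\gamma/4\le\kappa\le c_1\gamma$. With probability at least $1-\delta$,*
$$\operatorname{err}(\theta_L)\le C\Big((1+\kappa)^{-L}+\frac Dn\Big)\tag{4.2}$$

1. *for all $L\ge1$, if $\gamma\le c_2/(d+\Lambda^2)$;*
2. *for all $L\ge1$ with $(1+\kappa)^L\le c_3n/D$, if $\gamma\le c_2/\Lambda^{13}$.*

**Corollary 4.5.** *Fix $\sigma$ and $\lambda$, and let $H=(d+\Lambda^2)\wedge\Lambda^{13}$, where $n$ is the test context length. Suppose that $d$ and the training context length exceed a sufficiently large constant. Choose $\alpha$ so that $\bar a=c_2/(2H)$, and take $\kappa=c_1\bar a/2$. After $O(H^2)$ training steps at the largest learning rate in Theorem 4.2, a loop of depth*
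$$L=O(H\log n)=O\big(\log^{14}(n/\delta)\big)$$
*satisfies $\operatorname{err}(\theta_L)=O(D/n)$ with probability at least $1-\delta$, for every $\theta^*$ and every test law satisfying Assumption 4.3.*

No estimator achieves a better order of error, even for standard Gaussian features (Long, 1995).

Part 2 of Theorem 4.4 is the harder statement. The curvature of $\log\mathcal L_{\rm ICL}$ can be of order $d$ where attention concentrates on a few examples, so we must show that the iterates avoid such points. The proof has three steps.

**Step 1.** We count examples in thin slabs around the true boundary (Lemma C.1). This uses two-dimensional marginals, as in Balcan and Long (2013).

**Step 2.** We prove (4.2) for an auxiliary iteration whose attention weights are capped (Lemma C.2). Capped exponential weights come from soft-margin boosting (Warmuth et al., 2008). Here they appear only in the proof.

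**Step 3.** We show that the cap is never reached (Lemma C.3). An example with a large weight raises its own margin faster than the other examples can lower it. To control the other examples, we use leave-one-out trajectories in the manner of Ma et al. (2020), together with an energy that discounts rescalings of the iterate.

### 4.5 Without the gain, polynomial depth is necessary

**Theorem 4.6.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. There are $c,n_0$ with the following property. Let $n\ge n_0$, $x_j\sim N(0,I_d)$, $\kappa=0$, $a,b>0$ and $\gamma\le1/2$. For each $L$ with $1\le\gamma L\le n^{2-\varepsilon}$, with probability at least $1/2$,*
$$\operatorname{err}(\theta_L)\ge c\,n^{-1/2}(\gamma L)^{-1/4}.$$

At $\gamma L\asymp n$ the error is at least $cn^{-3/4}$, while (1.1) with an absolute constant would give $O(\log n/n)$. The discrepancy arises because the implicit-bias rate behind (1.1) depends on the margin of the context, which shrinks with $n$.

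## 5 Conclusions and limitations

A single trained softmax head, looped polylogarithmically many times, is a rate-optimal in-context learner of halfspaces.

Several limitations remain. The gain is set at initialization and is not learned. The generalization bound uses $\theta_0=0$ and a step size that is at most inverse polylogarithmic. Its constants depend on $\lambda$, and its second part requires stopping the loop. The exponent $13$ is unlikely to be sharp, and we report no experiments. Finally, we do not analyze end-to-end training of the loop.

## A Proof of Proposition 4.1

Suppose that the upper block of $Z_l$ is $[z_1,\dots,z_n,0]$ and that every column of its lower block equals $\theta_l$. This holds for $l=0$. Every column then gives the unmasked token $j$ the score $-b\langle z_j,\theta_l\rangle$. So every column of the attention output has upper block $0$ and lower block $a\,m(b\theta_l)+\kappa\theta_l$. The form is preserved, and multiplying by $b$ gives (4.1). ∎

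## B Proof of Theorem 4.2

We begin with the reduction to two scalars found by Zhang and Cao, which we derive from symmetry. In block notation, $\theta_1=\theta_0+V_{21}m(-W_{12}\theta_0)$. Hence only $V_{21}$ and $W_{12}$ receive gradients.

The loss is invariant under simultaneous orthogonal conjugation of these two blocks. When both are multiples of $I$, their gradients therefore commute with every orthogonal matrix, and are again multiples of $I$. Taking traces shows that $(a_t,b_t)$ follows gradient descent with learning rate $\eta/d$ on
$$\mathbb E\|a\,m(b\theta_0)+\alpha\nabla\mathcal L_{\rm ICL}(\theta_0)\|^2.$$
Differentiation under the expectation is justified because derivatives of $m$ are bounded by polynomials in $\max_j\|z_j\|$.

Define
$$\mathsf A(b)=\frac{\mathbb E\|m(b\theta_0)\|^2}{\sigma^2(1+d/n)},\qquad \mathsf B(b)=\frac{\mathbb E\langle m(b\theta_0),-\nabla\mathcal L_{\rm ICL}(\theta_0)\rangle}{\sigma^2(1+d/n)e^{\sigma^2/2}}.$$
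In this appendix, put $x=a/\bar a$, $\varphi(x,b)=x^2\mathsf A(b)-2x\mathsf B(b)$ and $\epsilon=\eta\sigma^2(1/n+1/d)\asymp\eta/N$. The loss is an increasing affine function of $\varphi$, and the updates are
$$x^+=x-\epsilon\,\partial_x\varphi,\qquad b^+=b-\epsilon\bar a^2\partial_b\varphi.\tag{B.1}$$

**Lemma B.1.** *Let $\vartheta=d/(n+d)$ and $k(y)=(1-\vartheta)(2/\pi+\sigma^2y)+\vartheta e^{\sigma^2y}$. On any fixed interval $[0,b_1]$, the functions $\mathsf A(b)-k(b^2)$ and $\mathsf B(b)-k(b)$ have $C^2$ norm at most $C(\sigma,b_1)/N$.*

*Proof.* Condition on $\theta^*$ and $\theta_0$, and let $\phi=\arcsin\langle\theta^*,\theta_0\rangle$. In a suitable orthonormal basis, $z_j=(\zeta_j,\xi_j)$. Here $\zeta_j$ has the law of $\sigma(|g|,g')$ for independent standard normals $g,g'$, and $\xi_j\sim N(0,\sigma^2I_{d-2})$ is independent of $\zeta_j$. Moreover $h_j:=\langle z_j,\theta_0\rangle=\zeta_{j1}\sin\phi+\zeta_{j2}\cos\phi$.

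Write $\hat E$ for the average over $j$. Integrating out the $\xi_j$ shows that the numerators of $\mathsf A$ and $\mathsf B$ are the expectations of
$$\frac{\|\hat E\zeta e^{-bh}\|^2}{(\hat Ee^{-bh})^2}+\frac{\sigma^2(d-2)}n\frac{\hat Ee^{-2bh}}{(\hat Ee^{-bh})^2},\qquad \frac{\langle\hat E\zeta e^{-bh},\hat E\zeta e^{-h}\rangle}{\hat Ee^{-bh}}+\frac{\sigma^2(d-2)}n\frac{\hat Ee^{-(b+1)h}}{\hat Ee^{-bh}}.$$

Each of the four random ratios, and each of its first two derivatives in $b$, has the form $Q(Y)$. Here $Y$ is a vector of boundedly many empirical means, $Y_1=\hat Ee^{-bh}$, and $Q$ is a fixed polynomial in $Y$ and $1/Y_1$. Every fixed moment of $Y$ is bounded uniformly in $n,b,\phi$. The same holds for $1/Y_1\le\hat Ee^{bh}$. Also $\mathbb E\|Y-\mathbb EY\|^4\le C/n^2$.

Taylor's formula with second-order remainder and Cauchy–Schwarz now give $|\mathbb EQ(Y)-Q(\mathbb EY)|\le C/n$, conditionally on $\phi$. The function $Q(\mathbb EY)$ is smooth in $(b,\phi)$. Since $\mathbb E\phi=0$ and $\mathbb E\phi^2\le C/d$, replacing $\phi$ by $0$ changes its mean by at most $C/d$.

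At $\phi=0$ we have $\mathbb Ee^{-bh}=e^{b^2\sigma^2/2}$ and $\mathbb E\zeta e^{-bh}=e^{b^2\sigma^2/2}(\sigma\sqrt{2/\pi},-b\sigma^2)$. Substituting these values proves the lemma. ∎

*Proof of Theorem 4.2.* **The limiting loss.** Write $k(y)=\sum_jk_jy^j$. Then $k_j\ge0$, $k_0\ge2/\pi$ and $k_1=\sigma^2$. Also $k'\le\frac\pi2\sigma^2k$ on $[0,\infty)$. Set
$$\varphi_0(x,b)=x^2k(b^2)-2xk(b)=\sum_{j\ge0}k_j(xb^j-1)^2-k(1).$$
Its unique minimizer is $(1,1)$, where its Hessian is positive definite. With $X_1(b)=k(b)/k(b^2)$ and $X_2(b)=k'(b)/(bk'(b^2))$, we have
$$-\partial_x\varphi_0=2k(b)(1-x/X_1),\qquad-\partial_b\varphi_0=2xk'(b)(1-x/X_2).$$

The function $\ell(y)=yk'(y)/k(y)$ is strictly increasing for $y>0$. Indeed, $y\ell'(y)$ is the variance of $j$ under weights proportional to $k_jy^j$. Since $X_2/X_1=\ell(b)/\ell(b^2)$, the only critical point with $x>0$ and $b\ge0$ is $(1,1)$. It also follows that $X_2<X_1$ for $b>1$.

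Further, $X_1\ge1$ on $[0,1]$. For $b\ge1$ we have $X_2\le1/b$, and $X_1$ decreases because $d\log X_1/d\log b=\ell(b)-2\ell(b^2)<0$.

**The rectangles.** Let
$$b_1=4+2\sigma^2\alpha_0^2e^{\sigma^2},\qquad x_-=\tfrac12\wedge\tfrac12\big(X_1(b_1)+X_2(b_1)\big),\qquad x_+=1+\max_{[0,b_1]}X_1.$$
Put $\mathcal B=[0,x_+]\times[0,b_1]$ and $\mathcal R=[x_-,x_+]\times[0,b_1]$. Then $X_2(b_1)<x_-<\min_{[0,b_1]}X_1$.

For points of $\mathcal B$ with $x\le x_-$, we have $-\partial_x\varphi_0>0$ and $-\partial_b\varphi_0\le\frac\pi2\sigma^2(-\partial_x\varphi_0)$. For $b\ge1$, the second inequality follows from $X_2\le X_1$. For $b\le1$, it follows from $-\partial_b\varphi_0\le k'(b)$ and $-\partial_x\varphi_0\ge k(b)$.

All these objects are continuous in $\vartheta\in[0,1]$, so the strict inequalities hold with uniform slack. By Lemma B.1, for large $N_0$ the following hold on $\mathcal B$:

- (a) $-\partial_x\varphi\ge c$ and $-\partial_b\varphi\le2\sigma^2(-\partial_x\varphi)$ when $x\le x_-$.
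- (b) $\partial_x\varphi(x_+,b)>0$, and $\partial_b\varphi(x,b_1)>0$ when $x\ge x_-$.
- (c) $\partial_b\varphi(x,0)=x\big(x\mathsf A'(0)-2\mathsf B'(0)\big)\le0$.

For the same reason, $\varphi$ is uniformly strongly convex on a disc of constant radius about $(1,1)$. It has a critical point $(x^*,b^*)$ within $C/N$ of the center; call its value $\varphi^*$. Outside the disc, $\varphi-\varphi^*\ge c$ on $\mathcal B$ and $\|\nabla\varphi\|\ge c$ on $\mathcal R$. Hence
$$\varphi-\varphi^*\ge c\|(x,b)-(x^*,b^*)\|^2\ \text{ on }\mathcal B,\qquad\|\nabla\varphi\|^2\ge c(\varphi-\varphi^*)\ \text{ on }\mathcal R.\tag{B.2}$$
This proves part 2.

**The trajectory.** Take $\epsilon$ so small that $\epsilon(1\vee\bar a^2)\|\nabla^2\varphi\|\le1$ and $\epsilon|\partial_x\varphi|\le1/2$ on $\mathcal B$. Each update in (B.1) is then nondecreasing in its own coordinate. So (a)–(c) imply that $\mathcal R$ is invariant.

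While $x_t<x_-$, properties (a) and (c) give, by induction,
$$x_t+c\epsilon\le x_{t+1}\le1,\qquad 0\le b_{t+1}\le2\sigma^2\bar a^2x_{t+1}<b_1.$$
The trajectory therefore stays in $\mathcal B$ and enters $\mathcal R$ within $C/\epsilon$ steps. This proves part 1.

On $\mathcal R$, smoothness and (B.2) give
$$\varphi^+-\varphi\le-\tfrac\epsilon2(1\wedge\bar a^2)\|\nabla\varphi\|^2\le-c\epsilon\alpha^2(\varphi-\varphi^*).$$
Iterating and applying (B.2) proves part 3. The first $C/\epsilon$ steps affect only the leading constant. ∎

## C Proof of Theorem 4.4 and Corollary 4.5

Write $u=\theta^*$, $s_j=\langle z_j,u\rangle\ge0$ and $\rho_l=(1+\kappa)^l$. A subscript $\perp$ denotes projection onto $u^\perp$. We decompose iterates as $w=ru+v$ with $v\perp u$. A superscript $+$ denotes the next iterate.

Let $R=c_0n/D$, with $c_0$ as in the next lemma. We may assume that $R$ exceeds a large constant, since otherwise (4.2) is trivial.

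### C.1 Examples near the boundary

**Lemma C.1.** *For small enough $c_0$, the following hold with probability at least $1-\delta/2$.*

*(S1) For all $y\ge1/R$, at most $Cny$ indices satisfy $s_j\le y$.*

*(S2) For all $\rho\in[1,R]$, $v\perp u$, $\Delta\in\mathbb R^d$ and $\beta\in\mathbb R$, at least $cn/\rho+1$ indices satisfy*
$$s_j\le1/\rho,\qquad\langle z_j,v\rangle\le-c\|v\|,\qquad|\langle z_j,\Delta\rangle+\beta|\ge c\|\Delta_\perp\|.$$
*Here $cn/R>d$.*

*Proof.* Let $\nu\perp u$ be a unit vector, and let $f$ be the density of $(\langle x,u\rangle,\langle x,\nu\rangle)$. Then $(s,\langle z,\nu\rangle)$ has density $f(s,t)+f(-s,-t)$ on $s>0$.

By Lemma E.1, $\mathbb P(s\le1/\rho)\asymp1/\rho$ for $\rho\ge1$. Conditionally on $s\le1/\rho$, the event $\langle z,\nu\rangle\le-c$ has probability at least $c$. The event $|\langle z,\Delta\rangle+\beta|<\epsilon\|\Delta_\perp\|$ has conditional probability at most $C\epsilon$, because for fixed $s$ it confines the coordinate along $\Delta_\perp$ to an interval of length $2\epsilon$. Choosing $\epsilon$ small shows that the event in (S2) has conditional probability at least $c$.

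Fix a dyadic $\rho\in[1,2R]$. By Chernoff's bound, the slab $s\le1/\rho$ contains $\asymp n/\rho$ examples, except with probability $2e^{-cn/\rho}$. Given their indices, these examples are i.i.d. from the conditional law.

The last two conditions in (S2) describe a halfspace intersected with a union of two halfspaces. Such sets have VC dimension $O(d)$. Since $n/\rho\ge D/(2c_0)$, Lemma E.4 shows that each set contains a constant fraction of the slab's examples, except with probability $e^{-cn/\rho}$.

Summed over dyadic $\rho$, the failure probabilities are at most $Ce^{-cD/c_0}\le\delta/2$. Rounding to a dyadic scale gives both claims. ∎

We work on this event from now on.

### C.2 The capped iteration

Fix a cap $P\in[1/d,1]$ and a number $S\ge1$. Assume that
$$\gamma S\le\tfrac1{32},\qquad\sum_jp_j\langle z_j,\nu\rangle^2\le S\tag{C.1}$$
for every unit $\nu$ and every probability vector $p$ on $[n]$ with entries at most $P$.

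Let $J$ be $[n]$ or $[n]\setminus\{i\}$. Define the convex function
$$F(w)=\max_p\sum_{j\in J}p_j\big(-\langle z_j,w\rangle-\log p_j\big),$$
where $p$ ranges over probability vectors on $J$ with entries at most $P$. By the optimality conditions, the unique maximizer is
$$p_j=P\wedge e^{h_j},\qquad h_j=-\langle z_j,w\rangle-\tau,$$
where $\tau=\tau(w)$ makes the weights sum to one. Since $\log p_j\le h_j$, we have $\tau\le F$.

In the rest of this appendix, $m=\sum_jp_jz_j=-\nabla F$. This agrees with Section 3 when $J=[n]$ and all $e^{h_j}\le P$. By (C.1), $\|m\|^2\le S$.

Consider two such weight vectors $p,p'$, and put $\mathcal E=\sum_j(p_j-p'_j)(h_j-h'_j)$, summed over their common indices. Each term is nonnegative, and $|p_j-p_j'|\le(p_j\vee p_j')|h_j-h_j'|$. Cauchy–Schwarz gives, for any reals $t_j$,
$$\Big(\sum_j|p_j-p_j'|\,|t_j|\Big)^2\le\mathcal E\sum_j(p_j\vee p_j')\,t_j^2.\tag{C.2}$$
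If both vectors use the same $J$, then $\mathcal E=-\langle m-m',w-w'\rangle$ and $\|m-m'\|^2\le2S\mathcal E$. So $F$ is $2S$-smooth.

**Lemma C.2.** *Run (4.1) with this $m$, and let $c_1$ and $c_3$ be small enough. Then for all $l$,*
$$\|v_l\|\le K(1\vee r_l/R),\qquad1+r_l\ge c\rho_l.\tag{C.3}$$
*If $\rho_L\le c_3n/D$, then for all $l\le L$,*
$$1+r_l\le R,\qquad\Big|\tau_l-\log\frac n{1+r_l}\Big|\le C,\tag{C.4}$$
*and $\gamma L+\gamma\sum_{l\le L}\|m_l\|^2\le C\Lambda$. The constants $K,c,C$ in (C.3) and (C.4) do not depend on $c_1$.*

*Proof.* Since $s_j\ge0$, we have $r^+\ge(1+\kappa)r\ge0$.

**The orthogonal component.** Put $\varrho=(1+r)\wedge R$ and $\omega=1\vee r/R$. By (S1),
$$\sum_je^{-rs_j}=\int_0^\infty e^{-y}\,\#\{j:rs_j\le y\}\,dy\le Cn/\varrho.$$
Hence $F(ru)\le\log(n/\varrho)+C$.

At scale $\varrho$, (S2) provides more than $d\ge1/P$ indices of $J$, so the uniform distribution on them is admissible. It gives $F(w)\ge\log(n/\varrho)-C\omega+c\|v\|$. By convexity,
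$$\langle m,v\rangle\le F(ru)-F(w)\le C\omega-c\|v\|.\tag{C.5}$$
Therefore
$$\|v^+\|^2\le(1+\kappa)^2\|v\|^2-2c\gamma\|v\|+C\gamma\omega.$$

Suppose $\|v\|\le K\omega$, with $K$ a large constant. The right side is convex in $\|v\|$, so it suffices to check the endpoints. At $0$ it is at most $K^2\omega^2$. At $K\omega$ it is at most $(1+\kappa)^2K^2\omega^2-c\gamma K\omega$.

If $r\ge R$, the latter is at most $(K\omega^+)^2$, since $\omega^+\ge(1+\kappa)\omega$. If $r<R$, it is at most $K^2$ once $3c_1K\le c$. This proves the first bound in (C.3). We also require $K\ge1$ and $c_1K\le1$.

**The normalizer.** Consider the initial segment of times at which $1+r\le R$. There $\|v\|\le K$. Since $F$ is nonincreasing along $u$ and is $(1/\gamma)$-smooth,
$$F(w^+)\le F(w+\kappa v+\gamma m)\le F(w)-\frac\gamma2\|m\|^2+\frac{\kappa^2\|v\|^2}{2\gamma}.$$
Also
$$\log\frac{1+r^+}{1+r}\le\kappa+\gamma\|m\|.\tag{C.6}$$
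Thus $\Gamma=F(w)-\log\frac n{1+r}$ satisfies
$$\Gamma^+\le\Gamma-\tfrac\gamma4\|m\|^2+3\gamma.\tag{C.7}$$

If $\|m\|\ge4$, then $\Gamma$ decreases. Otherwise, the first inequality in (C.5) gives $\Gamma\le C+4K$. Since $\Gamma_0\le0$, we conclude that $\Gamma\le C$ on the whole segment.

Conversely, (S2) provides at least $cn/(1+r)>1/P$ indices with $h_j\ge-1-\tau$. The weights sum to one, so $e^{-1-\tau}\le C(1+r)/n$. Together with $\tau\le F$, this proves the bound on $\tau$ in (C.4) and gives $\Gamma\ge-C$. Summing (C.7) and using $\gamma\|m_l\|^2\le1$, we obtain on this segment
$$\gamma\sum_{k\le l}\|m_k\|^2\le C(1+\gamma l).\tag{C.8}$$

**The radial component.** Suppose $r\le1$. By (S2) at scale $1$ and the bound on $\tau$, at least $cn$ indices have $p_j\ge c/n$. By (S1), half of them have $s_j\ge c'$ for a small constant $c'$. Hence $\langle m,u\rangle\ge c$.

So $r$ exceeds $1$ within $C/\gamma$ steps, during which $\rho_l\le C$. Afterwards $r$ grows at least by the factor $1+\kappa$ per step. This proves the second bound in (C.3).

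Finally, suppose $1+r_l\le R$. By (C.8), $\gamma\sum_{k\le j}\|m_k\|\le C(1+\gamma j)$ for every $j\le l$. Using $\rho_{k+1}^{-1}=\sum_{j\ge k}\kappa\rho_{j+2}^{-1}$, we get
$$\frac{r_{l+1}}{\rho_{l+1}}\le\sum_{k\le l}\frac{\gamma\|m_k\|}{\rho_{k+1}}\le C\sum_{j\ge0}\frac{\kappa(1+\gamma j)}{\rho_{j+2}}\le C(1+\gamma/\kappa).$$
For small $c_3$, induction gives $1+r_l\le R$ for all $l\le L$. The last claim follows from (C.8) and $\kappa L\le2\log n$. ∎

Since $\operatorname{err}(w)\le2\wedge(\|v\|/r)$, the bounds (C.3) imply (4.2) for the capped iteration.

### C.3 The cap is never reached

Let $A$ be a large constant. The constants $c,C$ below do not depend on $A$. Assume $d\ge A^2\Lambda^{13}$ and $\rho_L\le c_3n/D$. Take $P=A^2\Lambda^{13}/d$, and assume (C.1) with $S\ge Pd$.

Unprimed symbols refer to the capped iteration with $J=[n]$. For a given $i$, primed symbols refer to the capped iteration with $J=[n]\setminus\{i\}$. We set $p_i'=0$ and $h_i'=-\langle z_i,w'\rangle-\tau'$. Assume, for every $i$, that
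$$cd\le\|z_i\|^2\le Cd,\qquad|\langle z_i,y\rangle|\le C\Lambda\|y\|\ \text{ for }y\in\{z_j:j\ne i\}\cup\{v'_l,m'_l:l\le L\}.\tag{C.9}$$

**Lemma C.3.** *Under these assumptions, $e^{h_{i,l}}\le P/3$ for all $i\in[n]$ and $l\le L$.*

*Proof.* Put $\tilde p_{i,k}=p_{i,k}+1/d$. We prove by induction on $l$ that, for every $i$,
$$e^{h_{i,k}}\le P/3\ \text{ for }k\le l,\qquad\gamma\sum_{k<l}\tilde p_{i,k}\le A\Lambda^7/d.\tag{C.10}$$
At $l=0$ all weights equal $1/n$, so (C.10) holds.

Assume (C.10) for some $l<L$, and fix $i$. Let
$$q=\gamma\sum_{k\le l}\tilde p_{i,k},\qquad X^2=\Lambda q.$$
Since $\gamma Pd\le1$, we have $q\le2A\Lambda^7/d$, and so $X^2\le2/A$. At each time $k\le l$, define
$$\Delta=w-w',\qquad f=\sum_{j\ne i}(p_j-p_j')z_j,\qquad g=m-m'=f+p_iz_i,$$
and $\mathcal E=\sum_{j\ne i}(p_j-p_j')(h_j-h_j')$. Then $\Delta^+=(1+\kappa)\Delta+\gamma g$.

**Step 1: five estimates.** At each time $k\le l$,

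- (a) $\langle g,\Delta\rangle\le-\mathcal E+C\Lambda\tilde p_i$;
- (b) $\|g\|^2\le4S\mathcal E+2Sp_i$;
- (c) $|\langle z_i,f\rangle|\le C\Lambda\sqrt{d\mathcal E}$;
- (d) $|\langle g,w\rangle|\le\mathcal E+C\Lambda\sqrt{\mathcal E}+\Lambda\tilde p_i$;
- (e) $\|\Delta_\perp\|^2\le C_*\mathcal E$, where $C_*$ does not depend on $c_1$.

For (a), the differences $p_j-p_j'$ sum to zero over $[n]$, so $\langle g,\Delta\rangle=-\mathcal E+p_i(h_i'-h_i)$. By Lemma C.2 and (C.9), $h_i'\le-\langle z_i,v'\rangle-\tau'\le C\Lambda$. By (C.10),
$$-p_ih_i=p_i\log(1/p_i)\le p_i\log d+1/d\le\Lambda\tilde p_i.$$

For (b), (C.1) and (C.2) give $\|f\|^2\le2S\mathcal E$. Taking $\nu$ parallel to $z_i$ in (C.1) gives $p_i\|z_i\|^2\le S$.

For (c), apply (C.2) with $t_j=\langle z_i,z_j\rangle$ and use (C.9).

For (d), write $\langle g,w\rangle=-\sum_j(p_j-p_j')h_j$. The term $j=i$ was bounded in (a). For $j\ne i$ we have $h_j=\log p_j$, so
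$$|h_j|\le|h_j-h_j'|+|\log(p_j\vee p_j')|.$$
Now use (C.2) and the bound $\sum_jp_j\log^2p_j\le C\log^2n$, which holds for every probability vector.

For (e), apply (S2) with $\rho=1+r$ and $\beta=\tau-\tau'$. By (C.4), at least $cn/(1+r)$ indices $j\ne i$ have both $p_j\ge c(1+r)/n$ and $|h_j-h_j'|\ge c\|\Delta_\perp\|$. Because $p_j\le P/3$, we have $|\log p_j-\log p_j'|\ge1\wedge|h_j-h_j'|$. Each such index therefore contributes at least $\frac12p_j(1\wedge|h_j-h_j'|^2)$ to $\mathcal E$. Since $\|\Delta_\perp\|\le2K$, this proves (e).

We now fix $c_1$ so that, in addition, $6c_1C_*\le1/4$.

**Step 2: the effect of removing example $i$.** By (a), (b) and $\gamma S\le1/32$,
$$\|\Delta^+\|^2\le(1+\kappa)^2\|\Delta\|^2+C\gamma\Lambda\tilde p_i.$$
Hence $\|\Delta_k\|\le C\rho_kX\le C(1+r_k)X$.

This bound grows with $r$, but the growth is essentially along $w$. To discount it, define
$$\Phi=\min_{\psi\in\mathbb R}\big(\|\Delta-\psi w\|^2+\psi^2\big).$$
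The minimizer is $\psi=\langle\Delta,w\rangle/(1+\|w\|^2)$. Thus $|\psi|\le CX\le1/10$ for large $A$.

The residual $\zeta=\Delta-\psi w$ satisfies $\|\zeta\|^2+\psi^2\le\|\Delta\|^2$ and $\langle\zeta,w\rangle=\psi$. Therefore
$$(1+r)|\langle\zeta,u\rangle|\le|\psi|+(1+K)\|\zeta\|\le C\|\Delta\|,$$
so $|\langle\zeta,u\rangle|\le CX$. Since $\zeta_\perp=\Delta_\perp-\psi v$, estimate (e) gives
$$\|\zeta\|^2\le2C_*\mathcal E+CX^2.\tag{C.11}$$
Combining (a), (d), (C.11) and Young's inequality,
$$\langle\zeta,g-\psi m\rangle=\langle g,\Delta\rangle-\psi\langle g,w\rangle-\psi\langle\zeta,m\rangle\le-\tfrac34\mathcal E+C\Lambda\tilde p_i+CX^2(\Lambda^2+\|m\|^2).$$

Using the same $\psi$ at the next time gives $\Phi^+\le\|(1+\kappa)\zeta+\gamma(g-\psi m)\|^2+\psi^2$. Expand this square. By (C.11), the term $(2\kappa+\kappa^2)\|\zeta\|^2$ is at most $\gamma\mathcal E/4+C\gamma X^2$. By (b), the term $\gamma^2\|g-\psi m\|^2$ is at most $\gamma\mathcal E/4+\gamma p_i+C\gamma X^2\|m\|^2$. Thus
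$$\Phi^+-\Phi\le-\gamma\mathcal E+C\gamma\Lambda\tilde p_i+C\gamma X^2(\Lambda^2+\|m\|^2).$$
Summing, with $\Phi_0=0$ and Lemma C.2, yields
$$\gamma\sum_{k\le l}\mathcal E_k\le C\Lambda^4q.\tag{C.12}$$

**Step 3: a large weight corrects itself.** Let $Y_k=-\langle z_i,w_k\rangle+\log\frac{1+r_k}n$. By (C.4), $|Y_k-h_{i,k}|\le C$ for every $k\le L$.

For $k\le l$ we have $-\langle z_i,w\rangle=h_i+\tau\le C\Lambda$. Also
$$\langle z_i,m\rangle=p_i\|z_i\|^2+\langle z_i,f\rangle+\langle z_i,m'\rangle.$$
So (c), (C.6) and (C.9) give
$$Y_{k+1}-Y_k\le\gamma\,(G_k-c\,d\,p_{i,k}),\qquad G_k=C\Lambda\big(1+\|m_k\|+\|m_k'\|+\sqrt{d\mathcal E_k}\big).\tag{C.13}$$
By Lemma C.2 and (C.12),
$$U:=\gamma\sum_{k\le l}G_k^2\le C(\Lambda^3+\Lambda^6dq).$$

**Step 4: the accumulated weight.** Let $k_1\le l$ be the last time at which $p_{i,k}\ge1/n$. Such a time exists, since $p_{i,0}=1/n$. Then $Y_{k_1}\ge Y_0-C$. Summing (C.13) and applying Cauchy–Schwarz,
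$$d\gamma\sum_{k<k_1}p_{i,k}\le C+C\sqrt{\Lambda U}.$$
The remaining terms of $dq$ total at most $C\Lambda$, because $\gamma Pd\le1$, $d\le n$ and $\gamma L\le C\Lambda$. Hence $dq\le C\Lambda^2+C\sqrt{\Lambda^7dq}$. It follows that
$$dq\le C\Lambda^7,\qquad U\le C\Lambda^{13}.$$
For large $A$, this gives the second half of (C.10) at time $l+1$.

**Step 5: the next weight.** Let $k_2\le l$ be the last time at which $dp_{i,k}\le\Lambda^{13}$. Time $0$ qualifies. The step from $k_2$ raises $Y$ by at most $\gamma G_{k_2}\le\sqrt{\gamma U}\le C$. For $k_2<k\le l$, (C.13) gives
$$Y_{k+1}-Y_k\le\gamma(G_k-c\Lambda^{13})\le\frac{\gamma G_k^2}{4c\Lambda^{13}}.$$
These increments total at most $C$. Therefore $e^{h_{i,l+1}}\le C\Lambda^{13}/d\le P/3$ for large $A$. Since $i$ was arbitrary, the induction is complete. ∎

### C.4 Completing the proofs

*Proof of Theorem 4.4.* For part 1, take $P=1$, so that the cap has no effect. By Lemma E.2, $\max_j\|z_j\|^2\le C(d+\Lambda^2)$ with probability at least $1-\delta/2$. Thus (C.1) holds whenever $\gamma\le c_2'/(d+\Lambda^2)$, for a constant $c_2'$. Lemma C.2 gives (4.2).

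For part 2, choose $c_2\le c_2'$ small in terms of $A$. If $\gamma\le c_2'/(d+\Lambda^2)$, the previous paragraph applies. Otherwise $d\ge A^2\Lambda^{13}$ and $\gamma\ge c/d$. Let $L$ be the largest permitted depth, so that $L\le Cn\Lambda$. We verify the assumptions of Section C.3.

Let $k=\lfloor1/P\rfloor$. The sum in (C.1) is at most the average of the $k$ largest numbers $\langle z_j,\nu\rangle^2=\langle x_j,\nu\rangle^2$. Since $n\le e^{\sqrt d}$, Lemma E.3 bounds this average by $C(Pd+\Lambda^2)$. So we may take $S=CA^2\Lambda^{13}$, and $\gamma S\le1/32$ for small $c_2$.

The norm bounds in (C.9) follow from Lemma E.2. Each vector $y$ in (C.9) is independent of $x_i$, and $|\langle z_i,y\rangle|=|\langle x_i,y\rangle|$. Lemma E.1 and a union bound over at most $n(n+2L+2)$ pairs give the remaining bounds.

These events together fail with probability at most $\delta/2$. By Lemma C.3, the capped iteration then coincides with the transformer's iteration up to time $L$. Lemma C.2 gives (4.2). ∎

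*Proof of Corollary 4.5.* By Theorem 4.2, after $O(\alpha^{-2})=O(H^2)$ steps we have $a_t,b_t>0$ and $\gamma=a_tb_t\in[\bar a/2,2\bar a]$. Thus $\gamma\le c_2/H$ and $\kappa/\gamma\in[c_1/4,c_1]$.

Take the largest $L\ge1$ with $\rho_L\le c_3n/D$. Then $L=O(H\log n)$ and $\rho_L^{-1}=O(D/n)$, so Theorem 4.4 applies. If no such $L$ exists, the bound is trivial at $L=1$. ∎

## D Proof of Theorem 4.6

Write $z_j=s_ju+\xi_j$ and $w_l=r_lu+v_l$, where $u=\theta^*$. The $\xi_j$ are standard Gaussian vectors in $u^\perp$, independent of the $s_j$. Put
$$T=\gamma L,\qquad\beta=T^{1/4}n^{-1/2}\le n^{-\varepsilon/4},\qquad r_*=n^{1-\varepsilon/3},\qquad\chi=n^{-\varepsilon/7}.$$
Let $p(r)$ be the probability vector with $p_j(r)\propto e^{-rs_j}$. Define $\mu(r)=\sum_jp_j(r)s_j$ and $g(r)=\sum_jp_j(r)\xi_j$. In this appendix, primes denote derivatives in $r$.

**Step 1: concentration.** With probability $1-o(1)$, we have $\frac1n\sum_js_j^2\le3/2$, and each interval $[0,2^{-k}]$ or $[2^{-k-1},2^{-k}]$ with $1\le2^k\le4r_*$ contains $\asymp n2^{-k}$ of the $s_j$. Summing over dyadic intervals gives
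$$\sum_js_j^ie^{-rs_j}\asymp n(1+r)^{-i-1}\qquad(i=0,1,2;\ 0\le r\le2r_*).$$
Since $p_j'=(\mu-s_j)p_j$, it follows that on $[0,r_*]$,
$$\mu\asymp\frac1{1+r},\qquad\|p\|^2+\|rp'\|^2\le\frac{C(1+r)}n,\qquad0\le-\mu'\le\sum_jp_js_j^2\le\frac32.$$
The last inequality holds because $p_j$ decreases as $s_j$ increases.

Next, with probability $1-o(1)$, we have $\max_j\|z_j\|\le\log n$ and, for all $r\in[0,r_*]$,
$$\|g\|+\|rg'\|\le\sqrt{\frac{1+r}n}\,\log n,\qquad\Big\|\sum_jp_j\xi_j\xi_j^\top-gg^\top-I_{u^\perp}\Big\|\le\chi.\tag{D.1}$$
To see this, condition on the $s_j$ and apply Gaussian and Bernstein tail bounds on a grid of mesh $n^{-3}$. The bounds extend between grid points because all the relevant derivatives are at most $n\,\mathrm{polylog}(n)$.

**Step 2: linearization.** Starting from zero, define
$$\bar r_{l+1}=\bar r_l+\gamma\mu(\bar r_l),\qquad\bar v_{l+1}=(1-\gamma)\bar v_l+\gamma g(\bar r_l).$$
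The increments of $(1+\bar r_l)^2$ are $\asymp\gamma$. So for $l\le L$ we have $1+\bar r_l\asymp\sqrt{1+\gamma l}=o(r_*)$ and $\|\bar v_l\|\le C\beta\log n$. We claim that, for large $n$ and all $l\le L$,
$$e^{-\chi}\bar r_l\le r_l\le e^\chi\bar r_l,\qquad\|v_l-\bar v_l\|\le\beta/\log n.\tag{D.2}$$

Assume this at time $l$. Then $|\langle\xi_j,v_l\rangle|\le C\beta\log^2n\le\chi/2$. Along the segment from $r_lu$ to $w_l$, the softmax weights are therefore within a factor $e^{\pm\chi}$ of $p(r_l)$. In particular, $\langle m(w_l),u\rangle$ is within this factor of $\mu(r_l)$.

The maps $r\mapsto r+\gamma e^{\pm\chi}\mu(r)$ are increasing, and $\mu$ is decreasing. Hence
$$r_{l+1}\le e^\chi\bar r_l+\gamma e^\chi\mu(e^\chi\bar r_l)\le e^\chi\bar r_{l+1}.$$
The lower bound follows in the same way.

Along the same segment, the weighted covariance of the $\xi_j$ is $I+O(\chi)$, by (D.1). This covariance is the derivative of $-m_\perp$ with respect to $v$. Also $\|g(r_l)-g(\bar r_l)\|\le C\chi\beta\log n$, by the bound on $rg'$. Thus
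$$m(w_l)_\perp=g(\bar r_l)-v_l+O(\chi\beta\log n),$$
and
$$\|v_{l+1}-\bar v_{l+1}\|\le(1-\gamma)\|v_l-\bar v_l\|+C\gamma\chi\beta\log n.$$
Since $\chi\log^2n\to0$, this proves (D.2).

**Step 3: anti-concentration.** We have $\bar v_L=\sum_jQ_j\xi_j$, where
$$Q=\sum_{k<L}\gamma(1-\gamma)^{L-1-k}p(\bar r_k)$$
depends only on the $s_j$. The times $k\ge(L-1)/2$ carry total coefficient at least $1-e^{-1/2}$, and they satisfy $1+\bar r_k\asymp\sqrt T$. So $Q_j\ge c\sqrt T/n$ for each of the $\asymp n/\sqrt T$ indices with $s_j\le T^{-1/2}$. It follows that $\|Q\|\ge c\beta$.

Given the $s_j$, the vector $\bar v_L$ is centered Gaussian with covariance $\|Q\|^2I_{u^\perp}$. Thus $\|\bar v_L\|\ge c\beta$ with conditional probability at least $3/4$, for small $c$. Intersecting with the events of Step 1 and using (D.2), we obtain, with probability at least $1/2$,
$$\operatorname{err}(\theta_L)\ge\frac{\|v_L\|}{\|w_L\|}\ge\frac{c\beta}{\sqrt T}=c\,n^{-1/2}T^{-1/4}.\qquad∎$$

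## E Technical lemmas

We use the following published results. The first three are stated for isotropic laws, and they transfer to Assumption 4.3 by a linear change of variables, with constants depending on $\lambda$.

**Lemma E.1** (Lovász and Vempala, 2007, Section 5). *Marginals of log-concave laws are log-concave. In dimension one or two, an isotropic log-concave density is at most $C$ everywhere and at least $c$ on the ball of radius $1/9$ about the origin. A real log-concave variable $X$ with $\mathbb EX^2\le1$ satisfies $\mathbb P(|X|>t)\le e^{1-t}$.*

**Lemma E.2** (Guédon and Milman, 2011). *An isotropic log-concave $X\in\mathbb R^d$ satisfies, for all $t\ge0$,*
$$\mathbb P\big(|\|X\|-\sqrt d|\ge t\sqrt d\big)\le C\exp\big(-c\sqrt d\,(t^3\wedge t)\big).$$

**Lemma E.3** (Adamczak et al., 2010, Theorem 3.6). *Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d., isotropic and log-concave, with $n\le e^{\sqrt d}$. With probability at least $1-e^{-c\sqrt d}$, for every $k\le n$, every matrix formed from $k$ of these vectors has operator norm at most $C(\sqrt d+\sqrt k\log(2n/k))$.*

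**Lemma E.4** (Vershynin, 2018, Section 8.3, with the bounded differences inequality). *Consider $N$ i.i.d. samples and a class of sets of VC dimension $V$. With probability at least $1-e^{-2Nt^2}$, all empirical frequencies are within $C\sqrt{V/N}+t$ of their probabilities.*

## References

- Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23.
- Bai, Y., Chen, F., Wang, H., Xiong, C. and Mei, S. (2023). Transformers as statisticians. *NeurIPS*.
- Balcan, M.-F. and Long, P. (2013). Active and passive learning of linear separators under log-concave distributions. *COLT*.
- Boursier, E. and Boyer, C. (2025). Softmax as linear attention in the large-prompt regime. arXiv:2512.11784.
- Garg, S., Tsipras, D., Liang, P. and Valiant, G. (2022). What can transformers learn in-context? *NeurIPS*.
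- Giannou, A., Yang, L., Wang, T., Papailiopoulos, D. and Lee, J. (2024). How well can transformers emulate in-context Newton's method? arXiv preprint.
- Goel, G., Soltanolkotabi, M. and Bartlett, P. (2026). Training dynamics of softmax self-attention. arXiv:2603.01514.
- Guédon, O. and Milman, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.* 21.
- Ji, Z. and Telgarsky, M. (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.
- Le, H. H., Lok, J., Nitanda, A. and Tan, Y. S. (2026). Learning decision-stump thresholds in context. arXiv:2610.07074.
- Long, P. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks* 6.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
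- Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20.
- Matsumoto, N. and Mazumdar, A. (2024). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *J. ACM* 71.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, M., Min, Z. and Wu, L. (2024). Achieving margin maximization exponentially fast via progressive norm rescaling. *ICML*; arXiv:2311.14387.
- Warmuth, M., Glocer, K. and Vishwanathan, S. V. N. (2008). Entropy regularized LPBoost. *ALT*.
- Yoon, D. and Yun, C. (2026). Transformers can learn multiclass classification in-context. arXiv:2612.12209.
- Zhang, C. and Cao, Y. (2026). Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609.
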